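# The Largest Exponential Families of Positive Lumpable Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<k<n$, the positive stochastic matrices on $n$ states that are lumpable into $k$ prescribed classes do not form an exponential family. We ask how large an exponential family they contain. For classes of a common size $m$, the largest dimension is within $2n$ of $\max\{kn,m^2\}$. It equals $k(n-1)$ when $m\le(k-1)^2$ and exceeds this value when $m>k^2$. For arbitrary class sizes, we determine it within a factor of two. When some class has fewer than $1+(k-1)^2/3$ states, or all classes have fewer than $(k-1)^2$ states, we determine it exactly and list all optimal families.

***Keywords—*** Information geometry; lumpability; exponential family; Perron–Frobenius eigenvector

## 1 Introduction

Exponential families (e-families) of stochastic matrices [Nagaoka, 2005] keep many of the advantages of their classical counterparts. The divergence rate satisfies a Pythagorean identity on them, and empirical averages along a trajectory give asymptotically efficient estimators [Hayashi and Watanabe, 2016]. Lumpability [Kemeny and Snell, 1983] is useful for a different reason: it guarantees that a chain observed through a partition of its states is still Markov.

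The two properties do not combine easily. Wolfer and Watanabe [2024] foliated the lumpable set by e-families obtained from Markov embeddings. Watanabe and Wolfer [2024] then asked when the entire lumpable set is an e-family, and answered by computing the dimension of the smallest e-family containing it. When all transitions are allowed, the answer is negative for every nontrivial partition [Watanabe and Wolfer, 2024, Corollary 4.3].

A modeler who wants both properties must therefore restrict the model. We study the cost of this restriction: *how many parameters can an e-family have if all its members are positive and lumpable?* To our knowledge, this question has not been considered. Two constructions compete, and which one is larger depends on whether the class size exceeds the square of the number of classes.

The individual matrices in these constructions are known. The first construction consists of the strongly non-hidden matrices of Hayashi and Watanabe [2020, Assumption 2 and Remark 2]. The second consists of product chains, which they give as examples of lumpable chains that need not be strongly non-hidden. Our main results are converses, which apply to every e-family of positive lumpable matrices.

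### Major contributions

Let $\kappa$ partition $n$ states into $k$ classes, with $1<k<n$. Let $\mu$ and $M$ be the smallest and largest class sizes, and let $d(\kappa)$ be the largest dimension of an e-family of positive $\kappa$-lumpable matrices.

⋄ **Dimension and threshold.** We prove that
$$\max\{k(n-1),\,\mu(\mu-1)\}\le d(\kappa)\le k(n-1)+(\mu-1)^2,$$
and that $d(\kappa)=k(n-1)$ if $M\le(k-1)^2$ or $\mu\le1+(k-1)^2/3$ (Theorem 4.1). For classes of a common size $m$, we determine $d(\kappa)$ asymptotically in every regime. For each $m$, we also decide whether $d(\kappa)=k(n-1)$ for all but at most one value of $k$ (Corollary 4.1). In general we do not obtain the exact value when $m>(k-1)^2$.

⋄ **Classification.** If $M<(k-1)^2$ or $\mu<1+(k-1)^2/3$, we list all optimal families (Theorem 5.1). In this range, a positive lumpable matrix lies in an optimal family exactly when it is strongly non-hidden. A condition introduced for finite-length coding bounds thus has a geometric characterization.

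⋄ **Generic matrices.** If $\mu\ge2$, then for almost every positive lumpable $P$, every lumpable e-family through $P$ lies in the leaf generated by the Markov embedding of $P$ (Theorem 6.1). That leaf has dimension only $k(k-1)$.

The main difficulty is that normalization involves a Perron–Frobenius eigenvector, which depends nonlinearly on the parameter. We pass to subspaces on which part of its logarithm is linear up to a bounded error. There, lumpability becomes an identity between polytopes, and counting vertices bounds the dimension. The polytope of cycle means used in this step is the weight-per-symbol polytope of Marcus and Tuncel [1991]. Its link with eigenvalues is classical in max-plus algebra [Cuninghame-Green, 1979].

## 2 Preliminaries

### 2.1 Notation

Fix a surjection $\kappa\colon\mathcal Y\to\mathcal X$ with $|\mathcal Y|=n$, $|\mathcal X|=k$ and $1<k<n$. Its classes are $\mathcal S_x=\kappa^{-1}(x)$. We put
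$$m_x=|\mathcal S_x|,\qquad \mu=\min_x m_x,\qquad M=\max_x m_x,$$
and fix a state $o_x\in\mathcal S_x$ for each $x$. The *block* $(x,x')$ is $\mathcal S_x\times\mathcal S_{x'}$.

Let $\mathcal F=\mathbb R^{\mathcal Y^2}$, and let $\mathcal W\subset\mathcal F$ be the set of positive stochastic matrices. The functions $\exp$ and $\log$ act entrywise. We write $F(y,\mathcal S)=\sum_{y'\in\mathcal S}F(y,y')$ and $[t]_+=\max\{t,0\}$.

### 2.2 Lumpability

A matrix $P\in\mathcal W$ is *lumpable* if, for every block $(x,x')$, the sum $P(y,\mathcal S_{x'})$ has the same value $P^\flat(x,x')$ for all $y\in\mathcal S_x$. These matrices form a relatively open subset $\mathcal W_\kappa$ of an affine space of dimension $n^2-kn+k^2-k$.

### 2.3 Exponential families of stochastic matrices

For a positive matrix $F$ with Perron–Frobenius (PF) root $\rho$ and right PF eigenvector $v$, put
$$\mathfrak s(F)(y,y')=\frac{F(y,y')v(y')}{\rho\,v(y)}.$$
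Let $\mathcal N\subset\mathcal F$ be the $n$-dimensional space of functions $f(y')-f(y)+c$. The map $\mathfrak s\circ\exp$ induces a diffeomorphism $\mathcal F/\mathcal N\to\mathcal W$ [Nagaoka, 2005].

**Definition 2.1** (e-family). An *e-family* is a set $\mathcal V=\mathfrak s(\exp(K+L))$, where $K\in\mathcal F$ and $L\supset\mathcal N$ is a linear subspace of $\mathcal F$. Its dimension is $\dim L-n$.

In particular, nested e-families of equal dimension coincide.

**Problem statement—** We seek
$$d(\kappa)=\max\{\dim\mathcal V:\ \mathcal V\subset\mathcal W_\kappa\text{ is an e-family}\}$$
and the families that attain it.

**First approach—** Each $P\in\mathcal W_\kappa$ lies in the *leaf* $\mathcal J(P)$, which consists of the matrices
$$Q(\kappa(y),\kappa(y'))\,\frac{P(y,y')}{P^\flat(\kappa(y),\kappa(y'))}$$
with $Q$ positive and stochastic on $\mathcal X$. This is a lumpable e-family of dimension $k(k-1)$ [Wolfer and Watanabe, 2024]. Its dimension does not grow with the class sizes, and we will see that it is never optimal.

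## 3 Blockwise normalization

We first separate the parameters of the lumped chain from the remaining ones. Define
$$\mathcal N_\kappa=\{f(y')-f(y)+c(\kappa(y),\kappa(y')):\ f\in\mathbb R^{\mathcal Y},\ c\in\mathbb R^{\mathcal X^2}\}.$$
Each element has a unique representation with $f(o_x)=0$ for all $x$, so $\dim\mathcal N_\kappa=n+k(k-1)$. Let $\mathcal F_0$ be the space of $\theta\in\mathcal F$ such that
$$\theta(o_x,y')=0\quad(x\in\mathcal X,\ y'\in\mathcal S_x),\qquad \theta(o_x,o_{x'})=0\quad(x,x'\in\mathcal X).\tag{1}$$
This space has codimension $n+k(k-1)$ and meets $\mathcal N_\kappa$ only in $0$. Hence $\mathcal F=\mathcal N_\kappa\oplus\mathcal F_0$.

Given an e-family $\mathcal V=\mathfrak s(\exp(K+L))\subset\mathcal W_\kappa$, put $\Theta=(L+\mathcal N_\kappa)\cap\mathcal F_0$. Then $L+\mathcal N_\kappa=\mathcal N_\kappa\oplus\Theta$, so
$$\dim\mathcal V\le k(k-1)+\dim\Theta.\tag{2}$$

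**Lemma 3.1** (Blockwise normalization). *There are smooth functions $u_y$ and $\psi_{x,x'}$ on $\Theta$, with $u_{o_x}=0$, such that the matrix given on each block $(x,x')$ by*
$$\log\Lambda_\theta(y,y')=K(y,y')+\theta(y,y')+u_{y'}(\theta)-u_y(\theta)-\psi_{x,x'}(\theta)\tag{3}$$
*satisfies*
$$\Lambda_\theta(y,\mathcal S_{x'})=1\qquad(y\in\mathcal Y,\ x'\in\mathcal X).\tag{4}$$
*For $y\in\mathcal S_x$, the value $u_y(\theta)$ depends only on the block $(x,x)$ of $\theta$. Every $P\in\mathcal V$ has the form $P^\flat(\kappa(y),\kappa(y'))\Lambda_\theta(y,y')$ for some $\theta\in\Theta$.*

*Proof.* For each $\theta\in\Theta$ there is $P\in\mathcal V$ with $\log P-K-\theta\in\mathcal N_\kappa$, and each $P\in\mathcal V$ occurs for some $\theta$. Dividing each block of $P$ by the corresponding entry of $P^\flat$ gives a matrix of the form (3) that satisfies (4).

On the block $(x,x)$, condition (4) says that $(e^{u_y})_{y\in\mathcal S_x}$ is the right PF eigenvector of that block of $\exp(K+\theta)$, normalized at $o_x$. It is determined by that block, and it is smooth because the PF root is simple. Condition (4) then determines each $\psi_{x,x'}$ as a smooth function of $\theta$. ∎

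Next we consider directions along which the $u_y$ do not change.

**Definition 3.1** (Colors and defects). Let $Z$ be the space of $\zeta\in\Theta$ that vanish on all diagonal blocks. The *color* $\operatorname{col}(y,y')$ of a pair in an off-diagonal block is the linear form $\zeta\mapsto\zeta(y,y')$ on $Z$. If the block $(x,x')$ has $\ell(x,x')$ distinct colors, its *defect* is
$$\delta(x,x')=m_{x'}-\ell(x,x').$$

**Lemma 3.2.** *In an off-diagonal block $(x,x')$, the total $\Lambda_\theta$-mass of a given color is the same in every row. In particular, every color of the block occurs in every row, and $0\le\delta(x,x')\le m_{x'}-1$.*

*Proof.* For $\zeta\in Z$, Lemma 3.1 gives $u_y(\theta+\zeta)=u_y(\theta)$ for all $y$. Thus (4) at $\theta+\zeta$ reads
$$\sum_{y'\in\mathcal S_{x'}}\Lambda_\theta(y,y')e^{\zeta(y,y')}=e^{\psi_{x,x'}(\theta+\zeta)-\psi_{x,x'}(\theta)}\qquad(y\in\mathcal S_x).$$
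The right side does not depend on $y$, and exponentials of distinct linear forms on $Z$ are linearly independent. ∎

## 4 The largest dimension of a lumpable e-family

### 4.1 Lower bounds

**Proposition 4.1** (Two constructions). *The following sets are e-families contained in $\mathcal W_\kappa$.*

*(i) For each $y\in\mathcal Y$, fix a permutation $\sigma_y$ of $\mathcal Y$ that preserves every class. The* permutation family *$\mathcal V_\sigma$ consists of the matrices*
$$P(y,y')=q(\kappa(y),\sigma_y(y')),$$
*where $q$ is a positive row-stochastic $\mathcal X\times\mathcal Y$ matrix. Its dimension is $k(n-1)$.*

*(ii) Fix a map $\pi\colon\mathcal Y\to\{1,\dots,\mu\}$ that is surjective on every class, and let $\nu(y)$ be the size of the fiber of $(\kappa,\pi)$ containing $y$. The* product family *consists of the matrices*
$$P(y,y')=Q(\kappa(y),\kappa(y'))\,R(\pi(y),\pi(y'))/\nu(y'),$$
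*where $Q$ and $R$ are positive and stochastic. Its dimension is $k(k-1)+\mu(\mu-1)$.*

*Proof.* Summing over a class shows that these matrices are lumpable. The parameters $q$, or $Q$ and $R$, are recovered linearly from $P$, which gives the dimensions.

Now let $q,Q,R$ be arbitrary positive matrices. In each case, the logarithms of the resulting matrices $F$ form an affine space. It therefore suffices to show that $\mathfrak s(F)$ belongs to the stated set.

In (i), let $(\rho,w)$ be the PF pair of the matrix $(q(x,\mathcal S_{x'}))_{x,x'}$. Then $F$ has PF pair $(\rho,w\circ\kappa)$, so $\mathfrak s(F)$ corresponds to the stochastic parameter $q(x,y')w(\kappa(y'))/(\rho w(x))$.

In (ii), let $v_Q$ and $v_R$ be the PF eigenvectors of $Q$ and $R$. Then $F$ has PF eigenvector $v_Q(\kappa(y))v_R(\pi(y))$, so $\mathfrak s(F)$ corresponds to $\mathfrak s(Q)$ and $\mathfrak s(R)$. ∎

**Example 4.1** (A third family). Let $\mathcal Y=\mathcal X\times\{1,\dots,m\}$, and consider
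$$P=Q\otimes I+Q'\otimes R.$$
Here $Q$ and $Q'$ are positive with $Q+Q'$ stochastic, and $R$ is stochastic, zero on the diagonal and positive elsewhere. The PF eigenvector again factorizes when stochasticity is dropped. So these matrices form a lumpable e-family, of dimension $2k^2-k+m(m-2)$. At $m=k^2$, all three constructions have dimension $m^2-k$.

### 4.2 Upper bounds

Fix an e-family $\mathcal V\subset\mathcal W_\kappa$, with the notation of Section 3.

#### 4.2.1 Tame subspaces

**Definition 4.1** (Tame subspace). A linear subspace $\Xi\subset\Theta$ is *tame at* $a\in\mathcal X$ if, for each $z\in\mathcal S_a$, there is a linear form $\alpha_z$ on $\Xi$ such that $u_z-\alpha_z$ is bounded on $\Xi$.

We bound the dimension of a tame subspace using the next lemma. In it, we view a vector of $V$ as a linear function on the dual space $V^*$.

**Lemma 4.1** (Vertex counting). *Let $V$ be a finite-dimensional real vector space, and let $H,A_1,\dots,A_s\subset V^*$ be polytopes. Let $A$ be one of the $A_i$ with the most vertices. Suppose that*
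$$A+H=\operatorname{conv}\bigcup_{i=1}^s(g_i+A_i)$$
*for some $g_1,\dots,g_s\in V^*$. Then the vectors of $V$ that are constant on $A$ and constant on $H$ form a subspace of codimension at most $\dim A+s-1$.*

*Proof.* Let $A$ have $N$ vertices. By hypothesis, $A+H$ has at most $sN$ vertices.

The vectors constant on $A$ form a subspace $V_1$ of codimension $\dim A$. The restriction map $V^*\to V_1^*$ sends $A$ to a point and $H$ to a polytope $H_1$. For a vertex $w$ of $H_1$, let $H_w$ be its preimage in $H$. The sets $A+H_w$ are the preimages in $A+H$ of the vertices of its image, so they are pairwise disjoint faces of $A+H$.

A Minkowski sum has at least as many vertices as either summand, so each of these faces has at least $N$ vertices. Hence $H_1$ has at most $s$ vertices, and $\dim H_1\le s-1$. The vectors of $V_1$ that are constant on $H$ have codimension $\dim H_1$ in $V_1$. ∎

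For $a\in\mathcal X$, define
$$\mathcal O_a=\{(x,x')\in\mathcal X^2:\ x'\ne x,\ x'\ne a\},\qquad D_a=\sum_{(x,x')\in\mathcal O_a}\delta(x,x').$$
The set $\mathcal O_a$ contains $(k-1)^2$ blocks.

**Proposition 4.2.** *If $\Xi$ is tame at $a$, then $\dim\Xi\le k(n-k)-D_a$.*

*Proof.* All functions below are restricted to $\Xi$, and $O(1)$ denotes a bounded function. Write $e_{y,y'}\in\Xi^*$ for the form $\xi\mapsto\xi(y,y')$.

*Passing to polytopes.* Fix $x\in\mathcal X$. For $y\in\mathcal S_x$, put
$$A_y=\begin{cases}\{\alpha_y\}&\text{if }x=a,\\ \operatorname{conv}\{e_{y,z}+\alpha_z:\ z\in\mathcal S_a\}&\text{if }x\ne a,\end{cases}
\qquad h_y(\xi)=\max_{g\in A_y}g(\xi).$$
If $x\ne a$, then (4) on the block $(x,a)$ gives $u_y+\psi_{x,a}=h_y+O(1)$. In both cases, therefore,
$$u_{y'}-u_y=h_{y'}-h_y+O(1)\qquad(y,y'\in\mathcal S_x).$$
Now (4) on the block $(x,x)$ gives
$$\psi_{x,x}(\xi)=\max_{y'\in\mathcal S_x}\big(\xi(y,y')+h_{y'}(\xi)\big)-h_y(\xi)+O(1).$$
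Positively homogeneous functions with bounded difference are equal. So there is a function $h$, independent of $y$, such that
$$h_y(\xi)+h(\xi)=\max_{y'\in\mathcal S_x}\big(\xi(y,y')+h_{y'}(\xi)\big)\qquad(y\in\mathcal S_x).\tag{5}$$

Summing the inequalities $\xi(y,y')\le h(\xi)+h_y(\xi)-h_{y'}(\xi)$ along a cycle in $\mathcal S_x$ shows that the mean of $\xi$ on that cycle is at most $h(\xi)$. Following maximizers in (5) produces a simple cycle, possibly a loop, with equality. Thus $h$ is the support function of
$$H=\operatorname{conv}\Big\{\frac1{|C|}\sum_{(y,y')\in C}e_{y,y'}:\ C\text{ a simple cycle in }\mathcal S_x\Big\}.$$
Support functions determine polytopes, so (5) becomes
$$A_y+H=\operatorname{conv}\bigcup_{y'\in\mathcal S_x}(e_{y,y'}+A_{y'}).$$

*The diagonal blocks.* Choose $y_x\in\mathcal S_x$ so that $A_{y_x}$ has the most vertices. Let $\Xi_x$ be the space of $\xi\in\Xi$ that are constant on $A_{y_x}$ and constant on $H$. By Lemma 4.1, its codimension in $\Xi$ is at most $m_a-1$ if $x=a$, and at most $(m_a-1)+(m_x-1)$ otherwise.

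For $\xi\in\Xi_x$, every simple cycle in $\mathcal S_x$ has mean $\xi(o_x,o_x)=0$. Apply this to the loops, then to the cycles $o_x\to y\to o_x$, and then to the cycles $o_x\to y\to y'\to o_x$. Together with (1), this shows that $\xi$ vanishes on the block $(x,x)$. Hence $\Xi'=\bigcap_x\Xi_x$ lies in $Z$, and
$$\dim\Xi-\dim\Xi'\le\sum_{(x,x')\notin\mathcal O_a}(m_{x'}-1).\tag{6}$$

*The remaining blocks.* Let $\xi\in\Xi'$. Since $\xi\in Z$, the value $u_z(t\xi)$ does not depend on $t$. Tameness then gives $\alpha_z(\xi)=0$ for all $z\in\mathcal S_a$.

For $x\ne a$, constancy on $A_{y_x}$ now means that $\xi(y_x,\cdot)$ is constant on $\mathcal S_a$. By Lemma 3.2, this row contains every color of the block $(x,a)$. So $\xi$ is constant on that block, and it vanishes there by (1).

Thus $\xi$ is supported on the blocks in $\mathcal O_a$. On each such block it depends only on the color, and it vanishes on the color of $(o_x,o_{x'})$. Therefore
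$$\dim\Xi'\le\sum_{(x,x')\in\mathcal O_a}\big(m_{x'}-1-\delta(x,x')\big).$$
Adding (6) proves the claim, since $\sum_{x,x'}(m_{x'}-1)=k(n-k)$. ∎

#### 4.2.2 Constructing tame subspaces

Large defects improve Proposition 4.2. We now show that small defects yield tame subspaces of small codimension.

**Lemma 4.2.** *For each off-diagonal block $(a,b)$, some subspace of $\Theta$ of codimension at most $m_a\delta(a,b)$ is tame at $a$.*

*Proof.* Let $\mathcal A$ be the space of functions on $\mathcal S_a\times\mathcal S_b$ of the form
$$\alpha_z+\beta_y+\phi(\operatorname{col}(z,y)).\tag{7}$$
Let $T(\theta)$ be the class modulo $\mathcal A$ of the restriction of $\theta$ to this block, and put $\Xi=\ker T$.

Divide each entry of this block of $\Lambda_\theta$ by the total mass of its color in its row, and call the result $\widetilde\Lambda_\theta$. In each row of $\widetilde\Lambda_\theta$, the entries of each color sum to one. Hence $\widetilde\Lambda_\theta$ lies in a fixed affine space of dimension $m_a\delta(a,b)$. By (3) and Lemma 3.2,
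$$\log\widetilde\Lambda_\theta\equiv K+\theta\pmod{\mathcal A}$$
on the block. The linear map $T$ therefore factors smoothly through an open subset of that affine space. The chain rule gives $\operatorname{rank}T\le m_a\delta(a,b)$.

For $\xi\in\Xi$, choose a representation (7) that depends linearly on $\xi$ and has $\alpha_{o_a}=0$. By Lemma 3.2, the quantity
$$\sum_{y\in\mathcal S_b}\Lambda_\xi(z,y)e^{-\phi(\operatorname{col}(z,y))}
=e^{\alpha_z-u_z(\xi)-\psi_{a,b}(\xi)}\sum_{y\in\mathcal S_b}e^{K(z,y)+\beta_y+u_y(\xi)}$$
does not depend on $z\in\mathcal S_a$. Comparing $z$ with $o_a$ gives $|u_z(\xi)-\alpha_z|\le2\max|K|$. So $\Xi$ is tame at $a$. ∎

Lemma 4.2 is expensive when $m_a$ is large, so we need a second construction for unequal classes. Let $r_x$ be the dimension of the span of $\{u_y:y\in\mathcal S_x\}$ modulo affine functions on $\Theta$. Since $u_{o_x}=0$, we have $r_x\le m_x-1$.

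**Lemma 4.3.** *For each $a\in\mathcal X$, some subspace of $\Theta$ of codimension at most $(\mu-1)r_a$ is tame at $a$.*

*Proof.* Choose $z_1,\dots,z_{r_a}\in\mathcal S_a$ so that the $u_{z_i}$ form a basis of this span. Choose $b$ with $m_b=\mu$, possibly equal to $a$. Let $\Xi$ be the space of $\xi$ such that, for each $i$, the difference $\xi(z_i,y)-\xi(o_a,y)$ has a common value $\alpha_i(\xi)$ for all $y\in\mathcal S_b$. This imposes at most $(\mu-1)r_a$ linear conditions.

On $\Xi$, comparing (4) in rows $z_i$ and $o_a$ of the block $(a,b)$ gives $|u_{z_i}-\alpha_i|\le2\max|K|$. Every $u_z$ with $z\in\mathcal S_a$ is a linear combination of the $u_{z_i}$ plus an affine function. So $\Xi$ is tame at $a$. ∎

**Lemma 4.4.** *If $x\ne x'$ and $r_x\ge1$, then $3\delta(x,x')\ge\max\{1,r_{x'}\}$.*

*Proof.* Write $\delta=\delta(x,x')$, and choose $y\in\mathcal S_x$ such that $u_y$ is not affine. Each row of the block contains all $m_{x'}-\delta$ colors, so it repeats at most $\delta$ of them. Hence at least $m_{x'}-3\delta$ colors occur exactly once in row $o_x$ and exactly once in row $y$.

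For each such color, draw an arc $z\to z'$ on $\mathcal S_{x'}$ from its position in row $o_x$ to its position in row $y$. Lemma 3.2 gives $\Lambda_\theta(o_x,z)=\Lambda_\theta(y,z')$ for all $\theta$. By (3),
$$u_{z'}-u_z\equiv u_y\quad\text{modulo affine functions}.\tag{8}$$

All in-degrees and out-degrees are at most one, and (8) rules out directed cycles. The graph is therefore a disjoint union of $c$ paths, counting isolated vertices, with $1\le c\le3\delta$. By (8), the functions $u_z$, $z\in\mathcal S_{x'}$, lie on at most $c$ parallel lines modulo affine functions. These lines have an affine hull of dimension at most $c$, and it contains $u_{o_{x'}}=0$. So $r_{x'}\le c$. ∎

### 4.3 The dimension theorem

Define
$$\Delta(\kappa)=\min\Big\{M-(k-1)^2,\ \ \mu-1-\tfrac13(k-1)^2\Big\}.$$

**Theorem 4.1** (Largest dimension). *For every lumping map with $1<k<n$,*
$$\big[\mu(\mu-1)-k(n-k)\big]_+\ \le\ d(\kappa)-k(n-1)\ \le\ (\mu-1)\,[\Delta(\kappa)]_+.$$
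*In particular, $d(\kappa)\le k(n-1)+(\mu-1)^2$, and $d(\kappa)=k(n-1)$ whenever $\Delta(\kappa)\le0$.*

*Proof.* The lower bound is Proposition 4.1. For the upper bound, let $\mathcal V\subset\mathcal W_\kappa$ be an e-family. By (2),
$$\dim\mathcal V-k(n-1)\le\dim\Theta-k(n-k).$$

First choose an off-diagonal block $(a,b)$ with the smallest defect $\delta_\star$. Proposition 4.2 and Lemma 4.2 give
$$\dim\Theta-k(n-k)\ \le\ M\delta_\star-D_a\ \le\ \delta_\star\big(M-(k-1)^2\big).\tag{9}$$

Next choose $a$ instead so that $r_a$ takes its smallest value $r_\star$. By Lemma 4.4, every defect is at least $r_\star/3$; this is trivial if $r_\star=0$. Proposition 4.2 and Lemma 4.3 give
$$\dim\Theta-k(n-k)\ \le\ (\mu-1)r_\star-D_a\ \le\ r_\star\big(\mu-1-\tfrac13(k-1)^2\big).\tag{10}$$

A smallest class $b$ has $r_b\le\mu-1$, and $\delta(x,b)\le\mu-1$ for $x\ne b$. So both $\delta_\star$ and $r_\star$ lie in $[0,\mu-1]$, and the claim follows. ∎

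**Corollary 4.1** (Classes of equal size). *If all classes have size $m$, then*
$$(m-1)\,[m-k^2]_+\ \le\ d(\kappa)-k(n-1)\ \le\ (m-1)\,[m-(k-1)^2]_+.$$
*Thus $d(\kappa)=k(n-1)$ if $k\ge\sqrt m+1$, and $d(\kappa)>k(n-1)$ if $k<\sqrt m$. In all cases,*
$$\big|\,d(\kappa)-\max\{kn,m^2\}\,\big|<2n.$$

*Proof.* Put $\mu=M=m$ and $n=km$ in Theorem 4.1. The two bounds differ by at most $(m-1)(2k-1)<2n$. The lower bound on $d(\kappa)$ is $kn-k$ when $m\le k^2$, and $m^2-m+k^2-k$ otherwise. In either case it lies between $\max\{kn,m^2\}-n$ and $\max\{kn,m^2\}$. ∎

Since $(kn)^2m^2=n^4$, we have $\max\{kn,m^2\}\ge n^{4/3}$. The relative error in Corollary 4.1 is therefore below $2n^{-1/3}$, uniformly in $k$ and $m$. For example, with two large classes of equal size, an optimal e-family retains asymptotically one quarter of the parameters of $\mathcal W_\kappa$.

**Remark 4.1.** We conjecture that the lower bound in Corollary 4.1 is always exact. We have not proved this for general $m>(k-1)^2$.

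**Remark 4.2.** Positivity is essential. With two classes of size $m$, the chains whose connection graph is the complete bipartite digraph between the classes are all lumpable. They form an e-family on that graph of dimension $2m(m-1)$, which is asymptotically twice $d(\kappa)$.

## 5 Classification of the optimal families

**Theorem 5.1.** *If $\Delta(\kappa)<0$, then the e-families of largest dimension in $\mathcal W_\kappa$ are exactly the permutation families $\mathcal V_\sigma$.*

*Proof.* These families are optimal by Theorem 4.1. Conversely, suppose that $\dim\mathcal V=k(n-1)$, so that $\dim\Theta\ge k(n-k)$. In one of (9) and (10), the last factor is negative. That chain of inequalities forces $\delta_\star=0$ or $r_\star=0$, respectively, and then $D_a=0$.

We claim that every $u_y$ is affine. If $k\ge3$, each $x$ is the first index of a block in $\mathcal O_a$. That block has defect zero, so $r_x=0$ by Lemma 4.4. If $k=2$, then $\Delta(\kappa)<0$ forces a singleton class $\{z\}$. The identities $\Lambda_\theta(y,z)=1=\Lambda_\theta(o_{\kappa(y)},z)$ and (3) then show that $u_y$ is affine.

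Let $\bar u_y$ be the linear part of $u_y$, and define the linear forms
$$g_{y,y'}(\theta)=\theta(y,y')+\bar u_{y'}(\theta)-\bar u_y(\theta).$$
Condition (4) becomes
$$\sum_{y'\in\mathcal S_{x'}}\Lambda_0(y,y')e^{g_{y,y'}(\theta)}=e^{\psi_{x,x'}(\theta)-\psi_{x,x'}(0)}\qquad(y\in\mathcal S_x).$$
By linear independence of exponentials, all rows of a block contain the same forms, with the same total $\Lambda_0$-masses. Let $t_{x,x'}\le m_{x'}$ be the number of these forms.

If the forms within each block all agree at some $\theta$, then $\theta\in\mathcal N_\kappa\cap\mathcal F_0=\{0\}$. Hence
$$k(n-k)\le\dim\Theta\le\sum_{x,x'}(t_{x,x'}-1),$$
which forces $t_{x,x'}=m_{x'}$ for every block. So each form of a block occurs exactly once in each of its rows.

For $y\in\mathcal S_x$, let $\sigma_y(y')$ be the state in the class of $y'$ with $g_{o_x,\sigma_y(y')}=g_{y,y'}$. Then $\Lambda_\theta(y,y')=\Lambda_\theta(o_x,\sigma_y(y'))$ for all $\theta$. Lemma 3.1 gives $\mathcal V\subset\mathcal V_\sigma$, and the dimensions agree, so $\mathcal V=\mathcal V_\sigma$. ∎

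**Remark 5.1.** A matrix in $\mathcal W$ belongs to some $\mathcal V_\sigma$ exactly when, within each block, its rows are rearrangements of one another. This is the strongly non-hidden condition in the form given by Hayashi and Watanabe [2020, Remark 2], who state it for classes of equal size.

## 6 Generic lumpable matrices

The large families above occupy a negligible part of $\mathcal W_\kappa$. At a typical point, the leaf cannot be enlarged at all.

**Theorem 6.1.** *Suppose that $\mu\ge2$. For Lebesgue-almost every $P\in\mathcal W_\kappa$, every e-family $\mathcal V$ with $P\in\mathcal V\subset\mathcal W_\kappa$ is contained in $\mathcal J(P)$.*

*Proof.* Suppose that $P\in\mathcal V\not\subset\mathcal J(P)$, and take $K=\log P$. By Lemma 3.1, there is a nonzero $\xi\in\Theta$. Along some sequence $t\to\infty$, the matrices $\Lambda_{t\xi}$ converge to a matrix $\Lambda_\infty$. Let $\mathcal E$ be its support. By (4), $\mathcal E$ meets every row of every block.

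On $\mathcal E$ we have $\log\Lambda_{t\xi}\equiv\log P+t\xi$ modulo the restrictions of $\mathcal N_\kappa$. The left side converges along the sequence. So in this quotient, $\xi\equiv0$ and $\log\Lambda_\infty\equiv\log P$. The first relation implies $\mathcal E\ne\mathcal Y^2$, because $\xi\notin\mathcal N_\kappa$. The second provides positive numbers $v(y)$ and $\lambda_{x,x'}$ such that
$$\sum_{y'\in\mathcal S_{x'}}P_{\mathcal E}(y,y')v(y')=\lambda_{x,x'}v(y)\qquad(x,x'\in\mathcal X,\ y\in\mathcal S_x).\tag{11}$$
Here $P_{\mathcal E}$ is $P$ with its entries outside $\mathcal E$ set to zero.

There are finitely many possible $\mathcal E$. For each, the matrices $P\in\mathcal W_\kappa$ for which (11) has a positive solution form a semialgebraic set, by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior is null, so it suffices to destroy solvability by an arbitrarily small perturbation.

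Call $(y_0,x')$ *incomplete* if $\{y_0\}\times\mathcal S_{x'}\not\subset\mathcal E$. Given such a pair, multiply the entries of $P$ in $\mathcal E\cap(\{y_0\}\times\mathcal S_{x'})$ by a number $s\ne1$ close to $1$. Restore $P(y_0,\mathcal S_{x'})$ by adjusting an entry outside $\mathcal E$. The result $P'$ lies in $\mathcal W_\kappa$. We show that (11) has no positive solution for $P'$ when the pair is chosen suitably.

*Some diagonal block $(x,x)$ of $\mathcal E$ has two closed communicating classes.* By (11), the submatrices of $P_{\mathcal E}$ on these two classes have the same PF root. Take $y_0$ in the first class, so that $(y_0,x)$ is incomplete. The perturbation strictly changes the first root and leaves the second unchanged. So (11) fails for $P'$.

*Every diagonal block of $\mathcal E$ has exactly one closed communicating class.* A positive eigenvector of such a block is unique up to scale. Indeed, its eigenvalue is the spectral radius, and the ratio of two such eigenvectors is harmonic for a stochastic matrix with one closed class.

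Take any incomplete pair $(y_0,x')$, and put $x=\kappa(y_0)$. Suppose that $(v',\lambda')$ solves (11) for $P'$. Then $v'$ is proportional to $v$ on each class whose diagonal block was not perturbed. If $x'=x$, the unperturbed block $(x,x'')$, for any $x''\ne x$, gives proportionality on $\mathcal S_x$ as well. After rescaling on each class, we may assume that $v'=v$.

Row $y_0$ now gives $\lambda'_{x,x'}=s\lambda_{x,x'}$. Any other row of $\mathcal S_x$ gives $\lambda'_{x,x'}=\lambda_{x,x'}$. Since $m_x\ge2$, this is a contradiction. ∎

**Remark 6.1.** The assumption $\mu\ge2$ is necessary. If $\{y\}$ is a class, letting row $y$ vary freely enlarges every leaf to a bigger lumpable e-family, by the argument of Proposition 4.1(i).
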